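# Mixed-effects location-scale model based on normal variance-mean mixtures with unknown mixing distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized hyperbolic mixed-effects model, one positive random effect with a generalized inverse Gaussian distribution drives both the skewness and the intra-individual variance. We leave its distribution unspecified. We consider $N$ i.i.d. individuals, each with a bounded number $n\ge2$ of measurements, under a smooth, bounded and identifiable parametrization. We first give explicit bounded moment functions that do not involve the random-effect distribution. From them we construct a one-step estimator that is asymptotically normal at rate $\sqrt N$ for every nondegenerate distribution, without smoothness or moment conditions on it. The estimator is locally asymptotically minimax over weak neighborhoods if the random effect and its reciprocal have finite means and either $n\ge3$ or $n$ is constant. In particular, it recovers the information in the independence of the random effect and the covariates, which conditional methods discard.

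## 1. Introduction

Individuals in a longitudinal study differ in how much they fluctuate as well as in their mean level. The mixed-effects location-scale model of [9] describes this by a log-normal random effect in the variance, at the cost of a likelihood that requires numerical integration. Fujinaga and Masuda [8] proposed the alternative
$$
Y_{ij}=x_{ij}^\top\beta+s(z_{ij},\alpha)v_i+\sqrt{v_i}\,\sigma(w_{ij},\tau)\varepsilon_{ij},\qquad j\le n_i,\quad i\le N, \tag{1.1}
$$
where the $\varepsilon_{ij}$ are standard normal and the $v_i$ are i.i.d. generalized inverse Gaussian (GIG). The likelihood is then an explicit generalized hyperbolic (GH) one. They proved local asymptotic normality and constructed an efficient one-step estimator.

The GIG family is chosen for tractability, and the $v_i$ are never observed. The choice is not harmless: in Remark 3.4, a contiguous departure from this family biases the maximum-likelihood estimator (MLE). One would like an estimator that is efficient without this choice.

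### 1.1. Semiparametric mixture models

The closest earlier work concerns univariate i.i.d. normal variance-mean mixtures. Korsholm [10] proved consistency of the nonparametric MLE and constructed an efficient estimator of the Euclidean parameter. For known location, Belomestny and Panov [1] obtained a $\sqrt N$-consistent estimator of the skewness, and estimated the mixing density by reading its Laplace transform off the characteristic function.

When a mixture model has a complete sufficient statistic for the latent variable, the efficient score is obtained by conditioning on that statistic; see [12, 16] and [2, Section 4.5]. Functional differencing [3, 4] extends this idea to panels in which the latent distribution may depend arbitrarily on the covariates.

Model (1.1) does have a sufficient statistic for $v_i$. However, conditioning on it ignores that all individuals share one random-effect distribution, and the loss can be total. If $s\equiv0$ and $\sigma^2=\exp(w_i^\top\tau)$ with individual-level covariates $w_i$, the conditional score for $\tau$ vanishes identically. Such effects on the variance are a main purpose of location-scale modeling.

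Once independence from the covariates is used, the efficient score is defined through an integral equation that couples all covariate values. The approach of [15] solves equations of this kind under a working mixing distribution, and is efficient when that distribution is correct. To our knowledge, no estimator for (1.1) has been shown to be efficient when the mixing distribution is unspecified.

### 1.2. Our objective

We construct such an estimator, and we allow the non-diagonal scale matrices suggested in [8, Section 4]. We take the covariates to be i.i.d., whereas they are non-random in [8]. We assume that $n_i\ge2$ is bounded and that the parametrization is smooth, bounded and identifiable up to no common rescaling of the random effect (Assumptions 2.1 and 2.2). The results are as follows.

1. One estimator is asymptotically normal at rate $\sqrt N$ for every nondegenerate distribution of $v_i$, including discrete and heavy-tailed ones (Theorem 3.1).
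2. If $E[v_i+v_i^{-1}]<\infty$, and $n_i\ge3$ or $n_i$ is constant, it attains the exact local asymptotic minimax risk over weak neighborhoods (Theorem 3.2).
3. Under an additional tail condition and a design condition, its influence function is the classical efficient influence function (Theorem 3.2). The tail condition holds for GIG and log-normal laws, and the design condition for constant $n_i$.

The estimator is a regularized generalized method of moments in the spirit of [6, 7]. What is new is the explicit system of moment functions and the proof that it misses no information. The proof shows that what any individual reveals about its random effect is a randomization of one noncentral chi-square experiment. This allows formal nuisance scores to be approximated by actual ones for all covariate values at once.

Section 2 presents the model, the moment functions and the lower bound. Section 3 constructs the estimator, and Section 4 lists remaining issues. Calculations with Bessel functions are in Appendix A.

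## 2. Semiparametric variance-mean mixture model

### 2.1. Proposed model

We observe $N$ independent copies of $(X,Y)$, where
$$
Y=\mu(X,\theta)+s(X,\theta)v+\sqrt v\,\Lambda(X,\theta)^{1/2}\varepsilon\in\mathbb R^{n(X)}. \tag{2.1}
$$
The ingredients are the following.

- The covariate $X$ takes values in a standard Borel space. Its law $P_X$ is arbitrary and is held fixed.
- The random effect $v$ is independent of $X$ and has an unknown law $G$ on $(0,\infty)$.
- Given $(X,v)$, the vector $\varepsilon$ is standard normal.

We write $P_{\theta,G}$ for the law of the model and $P_0=P_{\theta_0,G_0}$ for the true one. Let $n_-$ and $n_+$ be the smallest and largest values that $n(X)$ takes with positive probability.

**Assumption 2.1.**
1. $\Theta\subset\mathbb R^p$ is compact and convex, and $\theta_0$ is an interior point.
2. $n(\cdot)$ is bounded and $n(\cdot)\ge2$.
3. The measurable functions $\mu,s,\Lambda$ are $C^2$ in $\theta$. They and their first two derivatives are bounded in $(x,\theta)$, and $\inf_{x,\theta}\lambda_{\min}(\Lambda)>0$.

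**Assumption 2.2.**
1. $G_0$ is not a point mass.
2. If $(\mu,s,\Lambda)(X,\theta)=(\mu,cs,c\Lambda)(X,\theta_0)$ a.s. for a constant $c>0$, then $\theta=\theta_0$.
3. If the derivative of $(\mu,s,\Lambda)(X,\cdot)$ at $\theta_0$ in a direction $\zeta$ equals $(0,\kappa s,\kappa\Lambda)$ a.s. for a constant $\kappa$, then $\zeta=0$.

Condition (2) is necessary for identification, since $v$ can be replaced by $v/c$. Condition (3) is its infinitesimal form.

For (1.1) with $s=\tanh(z^\top\alpha)$ and $\sigma^2=\exp(w^\top\tau)$, both conditions hold if each of $x$, $z$ and $(1,w)$ has a nonsingular second-moment matrix, summed over $j$. The function $s$ may vanish or be collinear with $x$, which [8, Assumption 3.1] excludes.

Put
$$
R=\Lambda^{-1/2}(Y-\mu),\qquad m=\Lambda^{-1/2}s,\qquad Q=|R|^2,\qquad a=|m|^2 .
$$
Given $(X,v)$, the density of $R$ is
$$
(2\pi v)^{-n/2}\exp\{m\cdot r-|r|^2/(2v)-av/2\}. \tag{2.2}
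$$
Thus, given $X$, the statistic $Q$ is sufficient for $v$. Its density is
$$
k_{n,a}(q|v)=c_nq^{n/2-1}\Omega_n(aq)\,v^{-n/2}e^{-q/(2v)-av/2}, \tag{2.3}
$$
where $c_n=1/\{2^{n/2}\Gamma(n/2)\}$ and $\Omega_n(z)=\sum_{j\ge0}(z/4)^j/\{j!\,(n/2)_j\}$.

For $t\ge0$, let $\phi_{n,a,t}(q)=\Omega_n((a-2t)q)/\Omega_n(aq)$. These are the eigenfunctions of the Bessel process with drift; see [13, 14] for this process and for the sufficiency above. They satisfy
$$
|\phi_{n,a,t}|\le1,\qquad \int\phi_{n,a,t}(q)\,k_{n,a}(q|v)\,dq=e^{-tv}. \tag{2.4}
$$
We will also use two uniqueness properties. They are verified, together with (2.4), in Appendix A.1.

- **(U1)** If $\int f\,k_{n,a}(\cdot|v)=0$, with absolute convergence, for all $v$ in a set of positive Lebesgue measure, then $f=0$ a.e.
- **(U2)** A finite signed measure on $(0,\infty)$ is determined by its integrals of $\phi_{n,a,t}$, $t\ge0$.

### 2.2. Moment conditions and identification

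Write $r\wedge r'=rr'^\top-r'r^\top$. We use two types of functions $\xi(x,y;\theta)$.

**Type I (within individuals).** For each $n$, let $\psi$ run through a countable dense subset of $C_c^\infty(\mathbb R^n)$. Take the entries of
$$
\mathbf 1\{n(x)=n\}\,(y-\mu)\wedge\{\Lambda\nabla\psi(y)+s\psi(y)\}. \tag{2.5}
$$
The normal density $p$ of $Y$ given $(X,v)$ satisfies $\Lambda\nabla p=\{s-(y-\mu)/v\}p$. Stein's integration by parts therefore gives $E[\xi|X,v]=0$ under $P_{\theta,G}$.

**Type II (between individuals).** For each compact interval in $(0,\infty)$ with distinct rational endpoints, choose a nonzero smooth $\rho\ge0$ supported in it. Take
$$
\int\rho(t)\,\phi_{n(x),a(x,\theta),t}\big(Q(x,y,\theta)\big)\,dt. \tag{2.6}
$$
By (2.4), $E[\xi|X,v]=\int\rho(t)e^{-tv}dt$ under $P_{\theta,G}$. This does not depend on $X$.

Let $W$ run through the indicators of a countable algebra generating the $\sigma$-field of the covariate space, and enumerate all pairs $(W_k,\xi_k)$, $k\ge1$. Each $\xi_k$ is bounded together with its first two $\theta$-derivatives. This is clear for type I and is shown in Appendix A.2 for type II. After multiplying $\xi_k$ by a constant, we may suppose that these bounds are at most $1/k$. Define
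$$
g_k(\theta;P)=
\begin{cases}
W_k\,\xi_k(\theta)&\text{for type I},\\
(W_k-E_PW_k)\{\xi_k(\theta)-E_P\xi_k(\theta)\}&\text{for type II},
\end{cases}
$$
and $M(\theta;P)=E_P\,g(\theta;P)\in\ell^2$. The independence of $X$ and $v$ gives, for $P=P_{\theta,G}$,
$$
E_P[g(\theta;P)|X]=0,\qquad E_P[g(\theta;P)|v]=0. \tag{2.7}
$$
We abbreviate $g=g(\theta_0;P_0)$ and $D=\partial_\theta M(\theta_0;P_0)$.

**Lemma 2.3.** *Under Assumptions 2.1 and 2.2, $\theta_0$ is the only zero of $M(\cdot;P_0)$, and $D:\mathbb R^p\to\ell^2$ is injective.*

*Proof.* Fix $x$ and standardize at $\theta_0$, writing $\mu_0,\Lambda_0$ for the true values. By (2.2), the density $p$ of $R$ given $X=x$ is smooth and positive off the origin, and
$$
\nabla p=\{m-h(|r|^2)r\}p,\qquad h(q)=E[v^{-1}|X=x,Q=q].
$$
Since $h'=-\frac12\operatorname{Var}(v^{-1}|X,Q)<0$, the function $h$ is not constant. For $\theta\in\Theta$, put
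$$
\Delta=\Lambda_0^{-1/2}\{\mu(\theta)-\mu_0\},\qquad C=\Lambda_0^{-1/2}\Lambda(\theta)\Lambda_0^{-1/2},\qquad d=Cm-\Lambda_0^{-1/2}s(\theta).
$$
Regard $\psi$ as a function of $r$, supported away from the origin. Up to multiplication by $\Lambda_0^{1/2}$ on both sides, the conditional mean of (2.5) at $\theta$ is
$$
-\int\psi(r)\,(r-\Delta)\wedge\{d-h(|r|^2)Cr\}\,p(r)\,dr. \tag{2.8}
$$

Suppose that $M(\theta;P_0)=0$. For almost every $x$, the wedge product in (2.8) then vanishes for all $r\ne0$. Its odd part in $r$ gives
$$
e\wedge d+h(q)\,\Delta\wedge Ce=0
$$
for all unit vectors $e$ and all $q>0$. As $h$ is not constant and $n\ge2$, we get $d=\Delta=0$. What remains is $r\wedge Cr=0$, so that $C=c(x)I$. Hence $(\mu,s,\Lambda)(x,\theta)=(\mu,c(x)s,c(x)\Lambda)(x,\theta_0)$.

It follows that $Y$ obeys (2.1) at $\theta$ with random effect $v/c(X)$. For type II we thus have $E[\xi(\theta)|X]=F(c(X))$, where
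$$
F(c)=\iint\rho(t)e^{-tv/c}\,G_0(dv)\,dt,\qquad F'>0 .
$$
The type II conditions force $F(c(X))$, and hence $c(X)$, to be constant. Assumption 2.2(2) gives $\theta=\theta_0$.

Next suppose that $D\zeta=0$, and denote derivatives in the direction $\zeta$ by dots. Differentiating (2.8) gives
$$
r\wedge(\dot d-h\dot\Delta)-h\,r\wedge\dot Cr=0 .
$$
Separating the odd and even parts yields $\dot d=\dot\Delta=0$ and $\dot C=\kappa(x)I$. That is, $(\dot\mu,\dot s,\dot\Lambda)=(0,\kappa s,\kappa\Lambda)$. By the chain rule, $E[\dot\xi|X]=\kappa(X)F'(1)$ for type II. Hence $\kappa$ is constant, and $\zeta=0$ by Assumption 2.2(3). ∎

### 2.3. Comparison of individuals

For a mixing law $H$, let $p^H_{n,a}=\int k_{n,a}(\cdot|v)H(dv)$. We say that $f\in L^2(p^H_{n,a})$ *represents* a function $L$ at $(n,a,H)$ if
$$
\int\phi_{n,a,t}\,f\,p^H_{n,a}\,dq=L(t),\qquad t\ge0 .
$$
By (U2), $f$ is unique. Let $\|L\|_{n,a,H}$ be its $L^2(p^H_{n,a})$-norm, and set $\|L\|_{n,a,H}=\infty$ if there is no such $f$.

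For example, if $b$ is bounded, then $E_H[b(v)|Q]$ represents $L_b(t)=\int e^{-tv}b\,dH$ for every $(n,a)$. Functions orthogonal to our moment functions have the same formal structure.

**Lemma 2.4.** *Let $f\in L^2(P_0)$ satisfy $E[f|X]=0$ and $E[fg_k]=0$ for all $k$. Then there is a single bounded continuous $L$, with $L(0)=0$, such that for almost every $x$, $f(x,\cdot)$ is a function of $Q$ that represents $L$ at $(n(x),a(x),G_0)$.*

*Proof.* For almost every $x$, the type I conditions give
$$
\int r\wedge(\nabla\psi+m\psi)\,fp\,dr=0,\qquad\psi\in C_c^\infty .
$$
Replacing $\psi$ by $e^{-m\cdot r}\psi$ shows that the distribution $e^{-m\cdot r}fp$ is annihilated by the generators of the rotation group. Since $n\ge2$, it is radial. The function $e^{-m\cdot r}p$ is radial and positive, so $f(x,\cdot)$ is a function of $Q$.

Let $L_x(t)=E[f\phi_{n,a,t}(Q)|X=x]$. It is bounded and continuous in $t$, and $L_x(0)=0$. The type II conditions, together with $E[f|X]=0$, say that $\int\rho L_X\,dt$ is a.s. constant for each $\rho$. Hence $L_x$ is the same for almost all $x$. ∎

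The function $L$ need not be the Laplace transform of a measure. Moreover, approximating $f(x,\cdot)$ by $E[b(v)|Q]$ for one $x$ does not automatically approximate it for another. The next lemma addresses this.

For a random variable $U\in(0,1]$ independent of $v\sim H$, let $H^U$ be the law of $vU$, and put $L^U(t)=E\,L(Ut)$. The variable $U$ may be a constant $u$.

**Lemma 2.5.**
1. *If $u\in(0,1]$, $n'\le n$ and $ua'\le a$, then $\|L^u\|_{n',a',H^u}\le\|L\|_{n,a,H}$.*
2. *If $n\ge3$ and $B\sim\mathrm{Beta}(n/2,1)$, then $\|L^B\|_{n+2,a,H^B}\le\|L\|_{n,a,H}$.*
3. *Suppose that $H$ has a Lebesgue density, $\|L\|_{n,a,H}<\infty$ and $L(0)=0$. Then $\|L-L_b\|_{n,a,H}$ can be made arbitrarily small by a bounded $b$ with $\int b\,dH=0$.*

*Proof.* In case (1) put $U=u$. In case (2) put $U=B$ and $(n',a')=(n+2,a)$. Appendix A.3 constructs a Markov kernel $\mathcal K$, not depending on $v$, that maps $k_{n,a}(\cdot|v)$ to $E\,k_{n',a'}(\cdot|vU)$ for every $v$.

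By (2.4), the bounded functions $\mathcal K\phi_{n',a',t}$ and $E\,\phi_{n,a,Ut}$ both have integral $E\,e^{-tvU}$ against $k_{n,a}(\cdot|v)$. By (U1) they coincide a.e.

Now let $f$ represent $L$, and draw $Q\sim p^H_{n,a}$ and $Q'\sim\mathcal K(Q,\cdot)$. Then $Q'\sim p^{H^U}_{n',a'}$ and
$$
E[f(Q)\phi_{n',a',t}(Q')]=E[f(Q)\,\mathcal K\phi_{n',a',t}(Q)]=L^U(t).
$$
So $E[f(Q)|Q']$ represents $L^U$, and Jensen's inequality proves (1) and (2).

For (3), take a centered $f\in L^2(p^H_{n,a})$ orthogonal to every $E_H[b(v)|Q]$. Then $E[f(Q)|v]=0$ for $H$-almost all $v$, so $f=0$ by (U1). ∎

The kernels depend measurably on their parameters, so the representing functions below can be taken jointly measurable.

We record two elementary inequalities. For a probability measure $\vartheta$ and functions $\nu_u$ and $p_u>0$, the Cauchy–Schwarz inequality gives
$$
\frac{\big(\int\nu_u\,\vartheta(du)\big)^2}{\int p_u\,\vartheta(du)}\le\int\frac{\nu_u^2}{p_u}\,\vartheta(du). \tag{2.9}
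$$
Also, directly from the definition,
$$
p^{H'}_{n,a}\le Cp^H_{n,a}\quad\Longrightarrow\quad\|L\|^2_{n,a,H}\le C\|L\|^2_{n,a,H'}. \tag{2.10}
$$

### 2.4. Local asymptotic lower bound

Assumptions 2.1 and 2.2 are in force, and we add the following.

**Assumption 2.6.**
1. $\int(v+v^{-1})\,G_0(dv)<\infty$.
2. Either $n_-\ge3$ or $n_-=n_+$.

Let $S^c$ be the $\theta$-score at $\theta_0$ of the normal density of $Y$ given $(X,v)$. The quantity $E[|S^c|^2|X,v]$ is continuous in $v$ and at most $C(v+v^{-1})$.

Let $H$ satisfy $\int(v+v^{-1})dH<\infty$, and let $b$ be bounded and $\mathbb R^p$-valued with $\int b\,dH=0$. For small $\zeta$, consider the submodel
$$
\zeta\mapsto\big(\theta_0+\zeta,\ (1-\zeta^\top b)H\big). \tag{2.11}
$$
As a model for $(X,Y,v)$, it has a continuously differentiable root density and a continuous finite Fisher information. It is therefore differentiable in quadratic mean [17, Lemma 7.6]. This property passes to $(X,Y)$, and the score becomes its conditional expectation [2, Appendix A.5]. So the score of (2.11) at zero is
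$$
S_H-E_H[b(v)|X,Y],\qquad S_H:=E_H[S^c|X,Y].
$$

Write $S=S_{G_0}$. Differentiating $M(\theta;P_{\theta,G_0})=0$ and using $E[S|X]=0$, we get
$$
D=-E[gS^\top]. \tag{2.12}
$$
Let $\mathcal M\subset L^2(P_0)$ be the closed span of the $g_k$. Let $\tilde S$ be the componentwise projection of $S$ onto $\mathcal M$, and put
$$
J=E[\tilde S\tilde S^\top].
$$
By (2.12) and Lemma 2.3, $J$ is positive definite. These definitions use only Assumption 2.6(1).

**Proposition 2.7.** *Let $\epsilon_0>0$. Every weak neighborhood of $G_0$ contains an $H$ for which some submodel (2.11) has, at $\zeta=0$, a nonsingular Fisher information that is at most $J+\epsilon_0I$.*

*Proof.* Write $G=G_0$, and let $p_H(y|x)$ be the conditional density of $Y$ under $(\theta_0,H)$. Put $f=S-\tilde S$. By (2.7), Lemma 2.4 applies to each component of $f$ and yields a vector-valued $L$. We apply Lemma 2.5 componentwise.

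*Step 1: shrinking the random effect.* For $u\in(0,1)$, let $f_u(x,\cdot)$ represent $L^u$ at $(n(x),a(x),G^u)$. By Lemma 2.5(1), it exists and its norm is at most that of $f(x,\cdot)$. We claim that, as $u\uparrow1$,
$$
f_u\sqrt{p_{G^u}}\to f\sqrt{p_G},\qquad S_{G^u}\sqrt{p_{G^u}}\to S\sqrt{p_G}\qquad\text{in }L^2(P_X\otimes dy). \tag{2.13}
$$

For the first limit, fix $x$. By sufficiency we may work with the densities of $Q$. Their square roots converge in $L^2(dq)$. Hence any weak limit point of $f_u(p^{G^u}_{n,a})^{1/2}$ has the form $f^\circ(p^G_{n,a})^{1/2}$, where $f^\circ$ represents $\lim_uL^u=L$. By uniqueness, $f^\circ=f$. The bound on the norms turns weak convergence into strong convergence, and it also permits dominated convergence in $x$.

For the second limit, let $A_u(x,y,v)$ be the square root of the normal density of $Y$ when the random effect equals $uv$, and put $A'_u=S^c(x,y,uv)A_u$. Both converge pointwise as $u\uparrow1$, and their norms in $L^2(P_X\otimes dy\otimes G)$ converge. So both converge in that space. Now
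$$
S_{G^u}\sqrt{p_{G^u}}=\langle A'_u,A_u\rangle_{L^2(G)}\big/\|A_u\|_{L^2(G)} .
$$
The right side converges a.e. along subsequences. It is dominated by $\|A'_u\|_{L^2(G)}$, which converges in $L^2(P_X\otimes dy)$. This proves (2.13).

*Step 2: one experiment that dominates all individuals.* Fix a small $\eta>0$. Let $U$ have a smooth density $\omega$ supported in $\mathbb I=[1-2\eta,1-\eta]$. Put $a^*=\operatorname{ess\,sup}a(X)$.

Choose $x_0$ outside the null set of Lemma 2.4, with $n(x_0)\ge n_-$ and $a(x_0)\ge(1-\eta)a^*$. Lemma 2.5(1) gives
$$
\sup_{u\in\mathbb I}\|L^u\|_{n_-,a^*,G^u}\le\|L\|_{n(x_0),a(x_0),G}<\infty. \tag{2.14}
$$

It remains to raise the dimension. Let $j\ge0$ be the least integer with $n^*:=n_-+2j\ge n_+$. Let $B$ be the product of independent $\mathrm{Beta}(n_-/2+i,1)$ variables, $0\le i<j$, with $B=1$ if $j=0$. By Assumption 2.6(2), $E[B^{-1}]<\infty$.

For $B'\sim\mathrm{Beta}(\alpha,1)$ and a bounded continuous $F$, integration by parts gives
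$$
\int\omega(u)F(u)\,du=\int\omega_1(u)\,E\,F(uB')\,du,\qquad \omega_1(u)=-\alpha^{-1}u^\alpha\{u^{1-\alpha}\omega(u)\}' .
$$
Applying this $j$ times, we find a smooth signed function $\tilde\omega$, supported in $\mathbb I$, such that
$$
L^U=\Big(\int\tilde\omega(u)L^u\,du\Big)^B .
$$
Let $U'$ be uniform on $\mathbb I$. By (2.9) and (2.14), the function in parentheses has finite norm at $(n_-,a^*,G^{U'})$. Applying Lemma 2.5(2) $j$ times gives
$$
\|L^U\|_{n^*,a^*,H_1}<\infty,\qquad H_1:=G^{U'B}.
$$
Moreover, $\int(v+v^{-1})\,dH_1<\infty$.

*Step 3: the submodel.* Put $H=(1-\eta')G^U+\eta'H_1$ with a small $\eta'>0$. This law has a Lebesgue density, and $\|L^U\|_{n^*,a^*,H}<\infty$ by (2.10).

Let $\bar f(x,\cdot)$ represent $L^U$ at $(n(x),a(x),H)$. It exists by Lemma 2.5(1) with $u=1$. Apply Lemma 2.5(3) at $(n^*,a^*,H)$, and then Lemma 2.5(1) with $u=1$ to the approximation error. We obtain a bounded centered $b$ such that $E_H[b(v)|X,Y]$ is as close as we like to $(1-\eta')\bar f$ in $L^2(P_{\theta_0,H})$. The point is that one $b$ serves all $x$.

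By (U2), $\bar fp_H=\int f_u\,p_{G^u}\,\omega(u)\,du$. Since $S_Hp_H$ is linear in $H$,
$$
\{S_H-(1-\eta')\bar f\}p_H=(1-\eta')\int(S_{G^u}-f_u)p_{G^u}\,\omega(u)\,du+\eta'S_{H_1}p_{H_1}.
$$
With $z^{\otimes2}=zz^\top$, inequality (2.9) yields
$$
E_H\big[\{S_H-(1-\eta')\bar f\}^{\otimes2}\big]\le\int E_{G^u}\big[(S_{G^u}-f_u)^{\otimes2}\big]\omega(u)\,du+\eta'E_{H_1}\big[S_{H_1}^{\otimes2}\big].
$$
By (2.13), the first term on the right tends to $J$ as $\eta\to0$. Choose first $\eta$, then $\eta'$, and then $b$. This puts $H$ in the given neighborhood and makes the information at most $J+\epsilon_0I$.

Finally, apply (2.7) and (2.12) at $(\theta_0,H)$. They show that the covariance between $g(\theta_0;P_{\theta_0,H})$ and the score of (2.11) equals $-\partial_\theta M(\theta_0;P_{\theta_0,H})$. This map is injective by Lemma 2.3, because $H$ is nondegenerate. Hence the information is nonsingular. ∎

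Let $d_w$ metrize weak convergence on $(0,\infty)$, and put
$$
\mathcal U_\delta=\{(\theta,G):|\theta-\theta_0|+d_w(G,G_0)<\delta\}.
$$
By a *loss* we mean a bounded, continuous, symmetric function $l:\mathbb R^p\to[0,\infty)$ with convex sublevel sets. We write $l[V]=\int l\,dN(0,V)$. By Anderson's lemma [17, Lemma 8.5], $l[V]$ is nondecreasing in $V$.

**Theorem 2.8.** *Suppose that Assumptions 2.1, 2.2 and 2.6 hold.*

1. *For every $\delta>0$, every loss $l$ and every sequence of estimators $T_N$,*
$$
\liminf_{N\to\infty}\sup_{(\theta,G)\in\mathcal U_\delta}E_{\theta,G}\,l\big(\sqrt N(T_N-\theta)\big)\ge l[J^{-1}].
$$
2. *Suppose in addition that $G_0$ has a density that is nonincreasing on some half-line $(v_0,\infty)$, and that the essential supremum of $a(X)$ on $\{n(X)=n_+\}$ equals $a^*=\operatorname{ess\,sup}a(X)$. Then $\tilde S$ is the efficient score at $(\theta_0,G_0)$.*

*Proof.* (1) We use Hájek's minimax theorem [17, Theorem 8.11]. In a model differentiable in quadratic mean with nonsingular information $\mathcal I$, the maximal risk over any neighborhood is asymptotically at least $l[\mathcal I^{-1}]$. Applied to the submodel of Proposition 2.7, it gives the bound $l[(J+\epsilon_0I)^{-1}]$. Now let $\epsilon_0\downarrow0$.

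(2) Write $G=G_0$. Let $\mathcal T$ be the nuisance tangent space, that is, the closure of the functions $E[b(v)|X,Y]$ with $b$ bounded and centered. By (2.7), $\tilde S\perp\mathcal T$. It remains to show that the components of $f=S-\tilde S$ lie in $\mathcal T$.

Let $u\in[1/2,1)$. For $v\le2v_0$, (2.3) gives
$$
k_{n,a}(q|uv)\le2^{n/2}e^{av_0/2}k_{n,a}(q|v).
$$
The restriction of $G$ to $(2v_0,\infty)$ is mapped by $v\mapsto uv$ to a measure bounded by $2G$. Hence $p^{G^u}_{n,a}\le Cp^G_{n,a}$, uniformly in $u$, $n\le n_+$ and $a\le a^*$.

By the design condition, we can choose $x_0$ with $n(x_0)=n_+$ and $a(x_0)\ge ua^*$. Lemma 2.5(1) and (2.10) then give $\|L^u\|_{n_+,a^*,G}<\infty$. As in Step 3 above, the components of $f_up_{G^u}/p_G$ lie in $\mathcal T$. The ratio $p_{G^u}/p_G$ is bounded and tends to $1$ in probability. So (2.13) shows that $f_up_{G^u}/p_G\to f$ in $L^2(P_0)$. ∎

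## 3. Asymptotically efficient estimator

We now use only Assumptions 2.1 and 2.2 until stated otherwise. Choose sequences with
$$
K_N\to\infty,\qquad\lambda_N\to0,\qquad N\lambda_N^6\to\infty .
$$
Let $\mathbb P_N$ be the empirical distribution. Let $\hat g(\theta)$ and $\hat M(\theta)$ consist of the first $K_N$ components of $g(\theta;\mathbb P_N)$ and $M(\theta;\mathbb P_N)$.

**Step 1.** Take a measurable $\hat\theta_N^0\in\operatorname{argmin}_{\theta\in\Theta}|\hat M(\theta)|^2$.

**Step 2.** Put $\hat D=\partial_\theta\hat M(\hat\theta^0_N)$ and $\hat\Sigma=\mathbb P_N[\hat g(\hat\theta_N^0)^{\otimes2}]$. Define
$$
\hat V_N=\{\hat D^\top(\hat\Sigma+\lambda_NI)^{-1}\hat D\}^{-1},\qquad
\hat\Gamma=\hat V_N\hat D^\top(\hat\Sigma+\lambda_NI)^{-1},
$$
and the one-step estimator
$$
\hat\theta_N^1=\hat\theta_N^0-\hat\Gamma\hat M(\hat\theta_N^0). \tag{3.1}
$$
If $\hat D$ does not have rank $p$, put $\hat\theta^1_N=\hat\theta^0_N$ and $\hat V_N=I$.

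Neither step estimates $G$. We analyze both under $P_N=P_{\theta_N,G_N}$, where $\theta_N\to\theta_0$ and $G_N\to G_0$ weakly. Coupling the random effects so that they converge a.s. shows that $P_N\to P_0$ in total variation.

### 3.1. Rate of the initial estimator

The $k$th moment function and its first two derivatives are bounded by $4/k$. For $j=0,1$ and each $\theta$, Chebyshev's inequality therefore gives
$$
\Big(\sum_{k\le K_N}\big|\partial_\theta^j\hat M_k(\theta)-\partial_\theta^jM_k(\theta;P_N)\big|^2\Big)^{1/2}=O_p(N^{-1/2}),
$$
with constants that do not depend on $\theta$, $K_N$ or $P_N$. The second derivatives are bounded deterministically. So $\hat M$, extended by zeros, converges in probability to $M(\cdot;P_0)$ in $C^1(\Theta;\ell^2)$.

Since $M(\theta_N;P_N)=0$,
$$
|\hat M(\hat\theta^0_N)|\le|\hat M(\theta_N)|=O_p(N^{-1/2}).
$$
Lemma 2.3 and the compactness of $\Theta$ give $\hat\theta_N^0\to\theta_0$ in probability. Consequently,
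$$
\hat M(\hat\theta_N^0)-\hat M(\theta_N)=\{D+o_p(1)\}(\hat\theta_N^0-\theta_N).
$$
The injectivity of $D$ yields
$$
\hat\theta^0_N-\theta_N=O_p(N^{-1/2}). \tag{3.2}
$$

### 3.2. Expansion of the one-step estimator

Let $g_N$ and $D_N$ consist of the first $K_N$ components of $g(\theta_N;P_N)$ and $\partial_\theta M(\theta_N;P_N)$, and put $\Sigma_N=E_{P_N}[g_N^{\otimes2}]$. Define $V_N$ and $\Gamma_N$ from $(D_N,\Sigma_N)$ as in Step 2.

By (3.2) and the bounds above,
$$
\|\hat D-D_N\|+\|\hat\Sigma-\Sigma_N\|=O_p(N^{-1/2}),\qquad
\hat M(\theta_N)=\mathbb P_Ng_N+O_p(N^{-1}).
$$
The matrices $\Sigma_N$ and $\hat\Sigma$ are bounded, and the least singular value of $D_N$ is eventually bounded away from zero. Hence $V_N=O(1)$, $\hat V_N=O_p(1)$ and $\|\Gamma_N\|=O(\lambda_N^{-1})$. The resolvent identity gives
$$
\hat V_N-V_N=O_p(\lambda_N^{-2}N^{-1/2}),\qquad\|\hat\Gamma-\Gamma_N\|=O_p(\lambda_N^{-3}N^{-1/2}).
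$$
Both are $o_p(1)$. Since $\hat\Gamma\hat D=I$, Taylor's formula at $\hat\theta^0_N$ turns (3.1) into
$$
\hat\theta^1_N-\theta_N=-\hat\Gamma\{\hat M(\theta_N)+O_p(N^{-1})\}.
$$
Therefore
$$
\sqrt N(\hat\theta_N^1-\theta_N)=-\sqrt N\,\mathbb P_N[\Gamma_Ng_N]+o_p(1). \tag{3.3}
$$
The summands $\Gamma_Ng_N$ are centered, are bounded by $C/\lambda_N=o(\sqrt N)$, and have covariance matrix at most $V_N$.

To identify the limit, fix $e\in\mathbb R^p$ and note that
$$
e^\top V_Ne=\min\{z^\top\Sigma_Nz+\lambda_N|z|^2:\ z\in\mathbb R^{K_N},\ D_N^\top z=e\}, \tag{3.4}
$$
with minimizer $z=\Gamma_N^\top e$.

First let $P_N=P_0$. The right side of (3.4) converges to the infimum of $E[\varphi^2]$ over the convex set
$$
\mathcal C_e=\{-z^\top g:\ z\text{ finitely supported},\ D^\top z=e\}.
$$
So $V_N$ converges to a matrix $V$, and $-e^\top\Gamma_Ng_N$ is a minimizing sequence in $\mathcal C_e$. By the parallelogram law, this sequence converges in $L^2(P_0)$ to the element of least norm in the closure of $\mathcal C_e$. Thus $-\Gamma_Ng_N$ converges in $L^2(P_0)$ to a centered vector $\varphi_0$ with covariance matrix $V$.

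Under Assumption 2.6(1), identity (2.12) shows that the closure of $\mathcal C_e$ is $\{\varphi\in\mathcal M:E[\varphi S]=e\}$. Its element of least norm is $e^\top J^{-1}\tilde S$. Together with (3.3), this proves the following.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, with no further condition on $G_0$, we have under $P_0$*
$$
\sqrt N(\hat\theta^1_N-\theta_0)=\frac1{\sqrt N}\sum_{i=1}^N\varphi_0(X_i,Y_i)+o_p(1)\xrightarrow{\mathcal L}N(0,V),\qquad\hat V_N\xrightarrow{p}V .
$$
*If $\int(v+v^{-1})\,dG_0<\infty$, then $\varphi_0=J^{-1}\tilde S$ and $V=J^{-1}$.*

We return to a general sequence $P_N$. Let $V_{K,\lambda}(P_N)$ be defined by (3.4) with fixed $(K,\lambda)$ in place of $(K_N,\lambda_N)$. Here $K$ is large enough for the first $K$ rows of $D$ to have rank $p$. For large $N$,
$$
V_N\le V_{K,\lambda}(P_N)\longrightarrow V_{K,\lambda}(P_0).
$$
The last matrix tends to $V$ as $K\to\infty$ and $\lambda\downarrow0$.

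By (3.3) and the Lindeberg theorem, every subsequence thus has a further subsequence along which $\sqrt N(\hat\theta_N^1-\theta_N)$ converges to $N(0,V')$ for some $V'\le V$. It follows that
$$
\limsup_NE_{P_N}\,l\big(\sqrt N(\hat\theta^1_N-\theta_N)\big)\le l[V].
$$
This holds for every sequence $(\theta_N,G_N)\to(\theta_0,G_0)$. A diagonal argument therefore bounds the maximal risk over $\mathcal U_\delta$ as $N\to\infty$ and then $\delta\downarrow0$. Combining this with Theorem 2.8 gives our main result.

**Theorem 3.2.** *Under Assumptions 2.1, 2.2 and 2.6, for every loss $l$,*
$$
\begin{aligned}
&\lim_{\delta\downarrow0}\limsup_{N\to\infty}\sup_{(\theta,G)\in\mathcal U_\delta}E_{\theta,G}\,l\big(\sqrt N(\hat\theta^1_N-\theta)\big)\\
&\qquad=\lim_{\delta\downarrow0}\liminf_{N\to\infty}\inf_{T_N}\sup_{(\theta,G)\in\mathcal U_\delta}E_{\theta,G}\,l\big(\sqrt N(T_N-\theta)\big)=l[J^{-1}].
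\end{aligned}
$$
*Under the additional conditions of Theorem 2.8(2), the influence function of $\hat\theta^1_N$ is the efficient influence function at $(\theta_0,G_0)$.*

The order of the limits is that of [11]. The neighborhoods do not shrink with $N$, and they contain mixing laws with no moments.

**Remark 3.3 (Studentization and boundary cases).** When $V$ is nonsingular, Theorem 3.1 gives
$$
N(\hat\theta^1_N-\theta_0)^\top\hat V_N^{-1}(\hat\theta^1_N-\theta_0)\xrightarrow{\mathcal L}\chi^2(p).
$$
That theorem covers all gamma and inverse-gamma laws, which are excluded in [8]. If Assumption 2.6(1) fails, we claim neither that $V$ is nonsingular nor that the estimator is optimal.

**Remark 3.4 (Misspecification of the GH likelihood).** Take $n$ fixed, $\mu=0$, $\Lambda=I$ and $s=(\theta,0,\dots,0)^\top$ with $\theta_0>0$. Let $G_0=GIG(\lambda,\delta,\gamma)$ with $\delta,\gamma>0$, and suppose that the Fisher information for $(\theta,\lambda,\delta,\gamma)$ is nonsingular. The influence function of the MLE of $\theta$ in [8] is then proportional to $Y^{(1)}-F(Q)$. Here $Y^{(1)}$ is the first coordinate of $Y$, and $F$ is a linear combination of $1$, $E[v|Q]$, $E[v^{-1}|Q]$ and $E[\log v|Q]$.

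Suppose that its conditional mean given $v$ vanished. By (U1),
$$
F(q)=E[Y^{(1)}|Q=q]=\frac{\theta_0\,q\,\Omega_{n+2}(aq)}{n\,\Omega_n(aq)},
$$
and this identity extends analytically to $\operatorname{Im}q>0$. The right side has infinitely many poles on the negative axis, at the zeros of $\Omega_n(aq)$, which are simple.

On the other hand, the law of $v$ given $Q=q$ is $GIG(\lambda-n/2,\sqrt{\delta^2+q},\sqrt{\gamma^2+a})$. For real $\nu$, the Bessel function $K_\nu$ has no zeros in $|\arg z|\le\pi/2$ [18, §15.7]. So $F$ stays bounded as $q$ approaches any negative point other than $-\delta^2$ from above, a contradiction.

Hence the influence function is correlated with some bounded centered $b(v)$. By Le Cam's third lemma, the limit law of the MLE has a nonzero mean under $G_N=(1+N^{-1/2}b)G_0$. By (3.3), the limit laws of $\hat\theta_N^1$ are centered under the same sequence.

## 4. Concluding remarks

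Under Assumptions 2.1, 2.2 and 2.6, the model of [8] admits a locally asymptotically minimax one-step estimator without any parametric specification of the random effect. Several issues remain.

1. *Designs.* We have not treated non-random covariates or individuals with a single measurement. Optimality is also open when individuals with $n=2$ occur together with larger ones. In that case the beta variable in the proof of Proposition 2.7 has $E[B^{-1}]=\infty$.

2. *Pointwise bound.* Without the extra conditions of Theorem 2.8(2), we do not know whether $J$ always equals the efficient information at the single point $(\theta_0,G_0)$. The minimax statement does not depend on this.

3. *Computation.* As in [8], the initial estimator solves a possibly nonconvex least-squares problem. Each type II function requires a one-dimensional integral of a Bessel function. We report no numerical experiments, and the finite-sample choice of the moment functions and of $\lambda_N$ deserves study.

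## Appendix A. Bessel functions and noncentral chi-square distributions

### A.1. Basic identities

For $z\in\mathbb R^n$, the numbers $\Omega_n(|z|^2)$ and $\Omega_n(-|z|^2)$ are the averages of $e^{z\cdot e}$ and $e^{\mathrm iz\cdot e}$ over unit vectors $e$. This gives (2.3). It also gives $|\Omega_n|\le1$ on $(-\infty,0]$ and, for $0<\eta<1$,
$$
C_\eta^{-1}e^{(1-\eta)\sqrt y}\le\Omega_n(y)\le e^{\sqrt y},\qquad y\ge0. \tag{A.1}
$$
From the series, $\Omega_n'=\Omega_{n+2}/(2n)$. On $[0,\infty)$, the function $\Omega_n$ is increasing and $1\le\Omega_{n+2}\le\Omega_n$. In particular, $|\phi_{n,a,t}|\le1$.

Termwise integration gives
$$
\int_0^\infty c_nq^{n/2-1}\Omega_n(yq)\,v^{-n/2}e^{-q/(2v)}\,dq=e^{yv/2},\qquad y\in\mathbb R .
$$
Taking $y=a-2t$ proves (2.4).

Property (U1) is the uniqueness theorem for Laplace transforms in the variable $1/(2v)$.

For (U2), let $\nu$ be a finite signed measure. Consider the rotation-invariant measure on $\mathbb R^n$ whose image under $r\mapsto|r|^2$ is $\nu(dq)/\Omega_n(aq)$. Its Fourier transform at $z$ equals $\int\phi_{n,a,t}\,d\nu$ with $t=(a+|z|^2)/2$. So these integrals determine $\nu$.

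### A.2. Smoothness of the type II functions

Let $T(q,a)=\int\rho(t)\phi_{n,a,t}(q)\,dt$, where $\rho$ is smooth with compact support in $[t_0,\infty)$ and $t_0>0$. Fix $\bar a>t_0$. We show that every partial derivative of $T$ decays faster than any power of $q$, uniformly in $a\in[0,\bar a]$.

Each derivative of $1/\Omega_n(aq)$ is bounded by a polynomial in $q$ times $1/\Omega_n(aq)$. We distinguish two cases.

If $t_0\le a\le\bar a$, then $(a-2t)_+\le(1-t_0/\bar a)a$ on the support of $\rho$. By (A.1), each derivative of $T$ is bounded by a polynomial in $q$ times $e^{-c\sqrt q}$, for some $c>0$.

If $a\le t_0$, polar coordinates give, for $|r|^2=q$,
$$
\int\rho(t)\,\Omega_n((a-2t)q)\,dt=\text{const}\cdot\int_{\mathbb R^n}\rho\Big(\frac{|z|^2+a}2\Big)|z|^{2-n}e^{\mathrm iz\cdot r}\,dz .
$$
The amplitude is smooth in $(z,a)$ and is supported in a fixed annulus. Hence the right side and all its $a$-derivatives are Schwartz functions of $r$, uniformly in $a$. This handles $q\ge1$. For $q\le1$ we use that $\Omega_n$ is entire.

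By Assumption 2.1, for $j=1,2$ the derivatives $\partial^j_\theta a$ are bounded and $|\partial^j_\theta Q|\le C(1+Q)$. The chain rule now shows that (2.6) and its first two $\theta$-derivatives are bounded.

### A.3. Markov kernels

The kernels below compare experiments in the sense of Blackwell [5].

*Kernel for Lemma 2.5(1).* We use the classical Poisson representation. Given $v$, we have $Q\sim v\chi^2(n+2\kappa)$ with $\kappa\sim\mathrm{Poisson}(av/2)$. The conditional probabilities of $\kappa=j$ given $Q=q$ are proportional to $(aq/4)^j/\{j!\,(n/2)_j\}$, so they do not involve $v$.

Given $Q$, draw $\kappa$ from this law. Then draw $\kappa'\sim\mathrm{Binomial}(\kappa,ua'/a)$, with $\kappa'=0$ if $a=0$. Finally put
$$
Q'=uQ\cdot\mathrm{Beta}\Big(\frac{n'}2+\kappa',\ \frac{n-n'}2+\kappa-\kappa'\Big),
$$
where the beta variable equals $1$ if its second parameter is zero. Given $v$, we have $\kappa'\sim\mathrm{Poisson}(a'uv/2)$ and $Q'\sim uv\,\chi^2(n'+2\kappa')$. That is, $Q'\sim k_{n',a'}(\cdot|uv)$.

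*Kernel for Lemma 2.5(2).* Put $e_n(q|v)=v^{-n/2}e^{-q/(2v)-av/2}$, and let $B\sim\mathrm{Beta}(n/2,1)$. Integration by parts gives
$$
\begin{aligned}
q\,E\,e_{n+2}(q|vB)&=nv^{-n/2}\int_0^1\partial_u\big(e^{-q/(2uv)}\big)\,e^{-auv/2}\,du\\
&=n\,e_n(q|v)+a\,E\,e_{n-2}(q|vB).
\end{aligned}
$$
Since $c_{n+2}=c_n/n$ and $n\ge3$, this becomes
$$
E\,k_{n+2,a}(q|vB)=\frac{\Omega_{n+2}(aq)}{\Omega_n(aq)}\,k_{n,a}(q|v)+\frac{aq\,\Omega_{n+2}(aq)}{n(n-2)\,\Omega_{n-2}(aq)}\,E\,k_{n-2,a}(q|vB).
$$
Average the first kernel over $u=B$, with $(n',a')=(n-2,a)$. This shows that $E\,k_{n-2,a}(\cdot|vB)$ is the image of $k_{n,a}(\cdot|v)$ under a Markov kernel not depending on $v$.

Both coefficients in the last display are nonnegative. Hence its left side is the image of $k_{n,a}(\cdot|v)$ under a nonnegative kernel $\mathcal K$ not depending on $v$. The left side is a probability density, so
$$
\int\mathcal K\big(q,(0,\infty)\big)\,k_{n,a}(q|v)\,dq=1\qquad\text{for all }v .
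$$
By (U1), $\mathcal K(q,(0,\infty))=1$ for almost every $q$. After a modification on a null set, $\mathcal K$ is the required Markov kernel.
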